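\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{\Large\bf Cascading Bandits with Noisy Observations:\\
Short Proofs of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the regret upper bounds of Kaluguri and
Karamchandani for cascading bandits with noisy observations, in which $K$ out of
$L$ arms are ranked in each of $T$ rounds. Their $O((L-K)\log T)$ bound for the
score-based UCB algorithm follows from one observation about sorted indices and
one pigeonhole count. Their $O(LK\log T)$ bound for DP-UCB follows from a
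telescoping sum and Cauchy--Schwarz. The same pigeonhole count replaces $L$ by
$L-K$ in the latter bound, which contains their constant-regret theorem for
$L=K$. When the arms share a channel with false positives, the stated constant
in the score-based bound lacks a channel-dependent factor. We prove the
corrected bound and show by example that the factor is necessary.
\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit \citep{lai,auer}, a learner pays for
information by playing arms that may be suboptimal. Cascading bandits
\citep{kveton,combes} carry this problem over to ranked lists. A list is
scanned from the top until an item is accepted, so the learner sees only a
random prefix of what it played.

\citet{kk} study a version in which acceptance is a noisy signal of success and
late successes earn less. Their main results are logarithmic regret bounds for
two algorithms. \textsc{Top-$K$-$P(Y=1)$-UCB} sorts the arms by an index (their
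Theorem~2), and \textsc{DP-UCB} feeds optimistic estimates to a dynamic program
(their Theorems~3 and~4). In this work, we reprove these three theorems without
using any of their lemmas.

The original proofs draw on three lines of work. The cost of selecting wrong
arms is bounded by the per-position counters and peeling inequality of
\citet{kveton}. The cost of misordering the right arms is bounded because those
arms are observed linearly often. This idea appears in \citet{zhou}, and
\citet{prakash} prove constant regret in a related model with $L=K$. The
analysis of \textsc{DP-UCB} is a form of the reverse amortization of
\citet{wang}. We know of no other proofs of the three theorems.

\subsection{Our Contributions}
\paragraph{Score-based regime}
The arm with the $m$-th largest index falls short of the $m$-th best arm by at
most its own confidence width. This holds whether or not the optimal arms are
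correctly ordered, so it bounds selection and ordering errors together. It
removes the ordering event, the per-position counters, the linear program and
the peeling inequality. A pigeonhole count of the rounds in which the whole
list is observed (Lemma~\ref{lem:settled}) then replaces the seven lemmas that
\citet{kk} devote to the ordering term. We never count how often an arm is
selected, and so never compare selections with observations.

\paragraph{General regime}
For \textsc{DP-UCB}, we bound the regret by a multiple of its own square root.
This proves the $O(LK\log T)$ bound without amortization or sample thresholds.
Lemma~\ref{lem:settled} then improves $L$ to $L-K$, so the two separate
arguments for $L=K$ become unnecessary.

\paragraph{A correction}
In the shared-channel regime, Theorem~2 of \citet{kk} has the right order but
is false with the printed constant (Theorem~\ref{thm:lower}). There we prove it
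with an extra factor $(1-\epsilon_1)/(1-\epsilon_0-\epsilon_1)$. Without false
positives we obtain the printed constant.

\paragraph{Borrowed ideas}
Identity~\eqref{eq:tel} is the performance difference identity of reinforcement
learning \citep[cf.][]{kakade}. Comparing a played arm's index with that of a
matched optimal arm is from \citet{kveton}. So is replacing reach probabilities
by observation indicators, which \citet{liu} develop in general. Widths are
summed up to a threshold as in \citet{wang}. \citet{jaksch} derive a logarithmic
bound by applying a square-root bound to the costly rounds only. Finally,
\citet{kk} use summation by parts in Case~1, adjacent swaps for unclipped
values, and, when $L=K$, rounds in which no other arm stops the cascade.
Lemmas~\ref{lem:score}--\ref{lem:settled} extend these three devices.

\section{Problem Formulation}
There are $L\ge2$ arms. In every round, arm $i$ has a state
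$X_i\sim\mathrm{Bernoulli}(\mu_i)$ and a binary signal $Y_i$, with error rates
$\epsilon_{0,i}=\PP(Y_i=1\mid X_i=0)$ and $\epsilon_{1,i}=\PP(Y_i=0\mid X_i=1)$.
The pairs $(X_i,Y_i)$ are independent across arms and rounds. Put
\[
r_i\triangleq\PP(X_i=Y_i=1),\qquad s_i\triangleq\PP(Y_i=1),\qquad
g_i\triangleq1-s_i .
\]
In round $t$ the learner plays a \textbf{shortlist} $\pi_t$, an ordered tuple of
$K\le L$ distinct arms. It observes their signals in order, up to and including
the first $1$. If that occurs at position $m$, it also sees $X_{\pi_t(m)}$ and
earns $c_mX_{\pi_t(m)}$, where $c_m\triangleq1-m\tau$ and $\tau\in[0,1/K]$.
Otherwise it earns nothing. The probability of reaching position $m$ and the
expected reward are
\[
P_m(\pi)\triangleq\prod_{j<m}g_{\pi(j)},\qquad
R(\pi)=\sum_{m=1}^K c_m\,r_{\pi(m)}P_m(\pi).
\]
Let $\pi^\star$ maximize $R$, let
$\Delta(\pi)\triangleq R(\pi^\star)-R(\pi)\in[0,1]$, and let $\Delta_{\min}$ be
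the smallest positive gap. The regret is
$\mathcal R(T)\triangleq\sum_{t\le T}\Delta(\pi_t)$. A term $O(1)$ may depend on
the instance but not on $T$.

Theorems~\ref{thm:score} and~\ref{thm:LK} assume that the last position is
reachable, that is, $p\triangleq\min_\pi P_K(\pi)>0$. This holds if $K=1$ or if
all $s_i<1$. The original proofs use the same assumption.\footnote{In the
score-based regime it follows from their standing assumption that $\pi^\star$
is unique, unless $L=K=2$ and $s_1=1$. That exception must be excluded. Take no
noise, $\mu=(1,\frac12)$, $\tau>0$, and ties broken in favor of arm~2. Then
arm~2 is placed first whenever it has at most $2\log t$ observations, and is
observed only when placed first. Hence the regret is unbounded.}

\section{Oracle Shortlist Policy}
\subsection{Case 1 and the Shared-Channel Regime}
\emph{Case 1} means that $\epsilon_{0,i}=0$ for all $i$. The
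\emph{shared-channel regime} means that
$(\epsilon_{0,i},\epsilon_{1,i})=(\epsilon_0,\epsilon_1)$ for all $i$, with
$\epsilon_0+\epsilon_1<1$. Since $r_i=(1-\epsilon_{1,i})\mu_i$ and
$s_i=r_i+\epsilon_{0,i}(1-\mu_i)$, both regimes satisfy
\begin{equation}\label{eq:affine}
r_i=\kappa(s_i-\epsilon_0)\quad\text{for all }i,
\end{equation}
where $(\kappa,\epsilon_0)\triangleq(1,0)$ in Case~1, and
$\kappa\triangleq(1-\epsilon_1)/(1-\epsilon_0-\epsilon_1)\ge1$ for a shared
channel. In these regimes we follow \citet{kk} in taking $s_1>\dots>s_L$ and
writing $\Delta^s_{a,K}\triangleq s_K-s_a$.

\begin{lemma}[Optimal Shortlist]\label{lem:score}
Under \eqref{eq:affine}, the shortlist $(1,\dots,K)$ is optimal.
\end{lemma}

\subsection{General Regime: Dynamic Programming}
Given inputs $\rho,\gamma\in(0,1]^L$ in place of $r,g$, define the clipped values
of a shortlist by
\[
\hat V_\pi(K+1)=0,\qquad
\hat V_\pi(m)=\min\{1,\ c_m\rho_{\pi(m)}+\gamma_{\pi(m)}\hat V_\pi(m+1)\}.
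\]
\citet{kk} use two subroutines. For $\tau>0$, \textsc{DP-Subset} computes
\[
W(S,m)=\min\Big\{1,\ \max_{i\in S}\big[c_m\rho_i+\gamma_iW(S\setminus\{i\},m+1)\big]\Big\},
\qquad W(S,K+1)=0,
\]
and backtracks from $([L],1)$. For $\tau=0$, \textsc{DP-Ordered} relabels the
arms in decreasing order of $\theta_i\triangleq\rho_i/(1-\gamma_i)\in(0,\infty]$,
computes
\[
W(i,k)=\min\big\{1,\ \max\{W(i+1,k),\ \rho_i+\gamma_iW(i+1,k-1)\}\big\}
\]
with $W(i,0)=0$ and $W(L+1,k)=-\infty$ for $k\ge1$, and backtracks from $(1,K)$.

\begin{lemma}[Optimality of the Subroutines]\label{lem:dp}
Each subroutine returns a maximizer of $\hat V_\pi(1)$ over all shortlists.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:oracle}.

\section{Online Schemes \& Regret Bounds}
Let $O_t(i)$ indicate that arm $i$ is observed in round $t$, and let
$N_i(t)\triangleq\sum_{u<t}O_u(i)$. For $z\in\{r,g,s\}$, let $\hat z_i(t)$ be the
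empirical estimate of $z_i$ from these observations, or $0$ if there are none.
The \textbf{width} and the indices of arm $i$ are
\[
w_i(t)\triangleq\sqrt{\frac{8\log t}{\max\{1,N_i(t)\}}},\qquad
U^z_i(t)\triangleq\min\big\{1,\ \hat z_i(t)+\tfrac12w_i(t)\big\}.
\]
Both algorithms may break ties arbitrarily and play any shortlist in round~1.

\subsection{Score-Based UCB (Case 1 and Shared-Channel Regime)}
\textsc{Top-$K$-$P(Y=1)$-UCB} places at position $m$ the arm with the $m$-th
largest index $U^s_i(t)$.

\begin{theorem}[Regret of the Score-Based Algorithm]\label{thm:score}
In Case~1 and the shared-channel regime, with $p>0$,
\textsc{Top-$K$-$P(Y=1)$-UCB} satisfies
\[
\E[\mathcal R(T)]\le\kappa(1-\tau)\sum_{a=K+1}^L\frac{16\log T}{\Delta^s_{a,K}}+O(1).
\]
\end{theorem}
\begin{proof}[Proof sketch]
Each observation costs at most $\kappa(1-\tau)$ times the width of the observed
arm. Optimal arms soon cost nothing, and an arm $a>K$ is played only while its
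width is at least $\Delta^s_{a,K}$. Appendix~\ref{app:score} has the full proof.
\end{proof}

\subsection{DP-UCB}
\textsc{DP-UCB} plays the output of the appropriate subroutine on
$(\rho,\gamma)=(U^r(t),U^g(t))$. The next two theorems hold for arbitrary
channels and every $\tau\in[0,1/K]$.

\begin{theorem}[Regret of DP-UCB]\label{thm:dp}
For every $T\ge1$, \textsc{DP-UCB} satisfies
\[
\E[\mathcal R(T)]\le\frac{144(1-\tau)LK\log T}{\Delta_{\min}}+5L .
\]
\end{theorem}

\begin{theorem}[Dependence on $L-K$]\label{thm:LK}
If $p>0$ and $\pi^\star$ is unique, then \textsc{DP-UCB} satisfies
\[
\E[\mathcal R(T)]\le\frac{576(1-\tau)(L-K)K\log T}{\Delta_{\min}}+O(1).
\]
In particular, $\E[\mathcal R(T)]=O(1)$ when $L=K$.
\end{theorem}
\begin{proof}[Proof sketch]
If there are $n$ suboptimal rounds, they cost at least $n\Delta_{\min}$ and at
most of order $\sqrt{LKn\log T}$. For Theorem~\ref{thm:LK}, we first discard the
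rounds in which an optimal arm has a large width. Appendix~\ref{app:dp} has the
full proofs.
\end{proof}

\section{Lower Bounds}
Theorem~2 of \citet{kk} is Theorem~\ref{thm:score} with $\kappa$ replaced by $1$
in both regimes. Their lemma bounding the logarithmic term is stated for Case~1
only, and it does not extend to shared channels.

\begin{theorem}[Necessity of the Channel Factor]\label{thm:lower}
Let $L=2$, $K=1$, $\tau=0$, $\mu=(\frac12,\frac14)$ and
$\epsilon_0=\epsilon_1<\frac12$. Then \textsc{Top-$K$-$P(Y=1)$-UCB} satisfies
\[
\liminf_{T\to\infty}\frac{\E[\mathcal R(T)]}{\log T}\ge\frac{\kappa}{4\Delta^s_{2,1}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\epsilon_0=\epsilon_1=0.499$ we
have $\kappa/4>62$, which contradicts the constant $16$. Since
$\kappa\to\infty$ as the error rates approach $\frac12$, no absolute constant
can take its place.

\section{Conclusion}
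Both regret bounds come from charging each observation a multiple of its
confidence width. One count of fully observed rounds then shows, for either
algorithm, that only arms outside $\pi^\star$ need be charged in the logarithmic
term. We have not revisited the non-existence of scores or the
algorithm-independent lower bound of \citet{kk}. Whether the factor $K$ in
Theorem~\ref{thm:LK} is needed is not settled here.

\begin{thebibliography}{11}
\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Combes et~al.(2015)]{combes}
R.~Combes, S.~Magureanu, A.~Proutiere, and C.~Laroche.
Learning to rank: Regret lower bounds and efficient algorithms.
In \emph{ACM SIGMETRICS}, 2015.

\bibitem[Jaksch et~al.(2010)]{jaksch}
T.~Jaksch, R.~Ortner, and P.~Auer.
Near-optimal regret bounds for reinforcement learning.
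\emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem[Kaluguri and Karamchandani(2026)]{kk}
Y.~Kaluguri and N.~Karamchandani.
Cascading bandits with noisy observations: Algorithms and regret bounds.
arXiv:2610.29381, 2026.

\bibitem[Kveton et~al.(2015)]{kveton}
B.~Kveton, C.~Szepesv\'ari, Z.~Wen, and A.~Ashkan.
Cascading bandits: Learning to rank in the cascade model.
In \emph{ICML}, 2015. arXiv:1502.02763.

\bibitem[Lai and Robbins(1985)]{lai}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem[Liu et~al.(2023)]{liu}
X.~Liu, J.~Zuo, S.~Wang, J.~C.~S. Lui, M.~Hajiesmaili, A.~Wierman, and W.~Chen.
Contextual combinatorial bandits with probabilistically triggered arms.
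In \emph{ICML}, 2023. arXiv:2303.17110.

\bibitem[Prakash et~al.(2025)]{prakash}
R.~Sri Prakash, N.~Karamchandani, and S.~Moharir.
Cascading bandits with feedback.
arXiv:2511.10938, 2025.

\bibitem[Wang and Chen(2017)]{wang}
Q.~Wang and W.~Chen.
Improving regret bounds for combinatorial semi-bandits with probabilistically
triggered arms and its applications.
In \emph{NIPS}, 2017. arXiv:1703.01610.

\bibitem[Zhou et~al.(2018)]{zhou}
R.~Zhou, C.~Gan, J.~Yang, and C.~Shen.
Cost-aware cascading bandits.
In \emph{IJCAI}, 2018. arXiv:1805.08638.
\end{thebibliography}

\appendices

\section{Proofs for the Oracle Policies}\label{app:oracle}
\begin{proof}[Proof of Lemma~\ref{lem:score}]
Put $c_{K+1}\triangleq0$. By \eqref{eq:affine},
$r_{\pi(m)}P_m(\pi)=\kappa[(1-\epsilon_0)P_m(\pi)-P_{m+1}(\pi)]$, so
\[
R(\pi)=\kappa(1-\epsilon_0)c_1-\kappa\sum_{m=1}^K\big[c_m-(1-\epsilon_0)c_{m+1}\big]P_{m+1}(\pi).
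\]
The brackets are nonnegative, and $(1,\dots,K)$ minimizes every $P_{m+1}(\pi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
The map $x\mapsto\min\{1,c_m\rho_i+\gamma_ix\}$ is nondecreasing, so it commutes
with maxima. By induction, \textsc{DP-Subset} therefore maximizes $\hat V_\pi(1)$
over all shortlists, and \textsc{DP-Ordered} over those that respect its sorted
order. It remains to see that, for $\tau=0$, sorting a shortlist by adjacent
swaps cannot lower $\hat V_\pi(1)$.

Write $F_i(x)=\rho_i+\gamma_ix$ and $f_i=\min\{1,F_i\}$. We need
$f_i(f_j(x))\ge f_j(f_i(x))$ for $x\in[0,1]$ and $\theta_i\ge\theta_j$. If
$F_j(x)>1$, then $\theta_i\ge\theta_j>1$, so $f_i(f_j(x))=f_i(1)=1$. Otherwise
$f_i(f_j(x))=\min\{1,F_i(F_j(x))\}$, and the claim follows from $f_i\le F_i$ and
\[
F_i(F_j(x))-F_j(F_i(x))=\rho_i(1-\gamma_j)-\rho_j(1-\gamma_i)\ge0.\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
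\subsection{Three Standard Facts}
\emph{Concentration.} Call round $t$ \textbf{good} if $t\ge2$ and
$z_i\le U_i^z(t)\le z_i+w_i(t)$ for all $i$ and all $z\in\{r,g,s\}$. For $t\ge2$,
an unobserved arm satisfies these inequalities automatically. The successive
observations of an arm are i.i.d., because reaching it does not depend on its
current outcome. By Hoeffding's inequality, a mean of $n$ of them errs by more
than $\sqrt{2\log t/n}$ with probability at most $2t^{-4}$. The estimates of
$g_i$ and $s_i$ have the same absolute error, so a union bound over $i$, $n<t$
and $z\in\{r,s\}$ gives
\begin{equation}\label{eq:good}
\PP(\text{round $t$ is not good})\le4Lt^{-3},\qquad\sum_{t\ge1}4Lt^{-3}\le5L.
\end{equation}

\emph{Telescoping.} Since $P_{m+1}(\pi)=g_{\pi(m)}P_m(\pi)$, any numbers
$v_1,\dots,v_{K+1}$ with $v_{K+1}=0$ satisfy
\begin{equation}\label{eq:tel}
v_1-R(\pi)=\sum_{m=1}^KP_m(\pi)\big[v_m-c_mr_{\pi(m)}-g_{\pi(m)}v_{m+1}\big].
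\end{equation}
Let $\E_t$ denote expectation given $\pi_t$ and the rounds before $t$. For
$\pi=\pi_t$, the weights in \eqref{eq:tel} are
$P_m(\pi_t)=\E_t[O_t(\pi_t(m))]$.

\emph{Summing widths.} The count $N_i(t)$ takes distinct values in distinct
rounds in which $i$ is observed. Over any $n\ge1$ such rounds $t\le T$, therefore,
\begin{equation}\label{eq:sum}
\sum w_i(t)\le\sqrt{8\log T}\,\Big(1+\sum_{k=1}^{n-1}k^{-1/2}\Big)\le\sqrt{32\,n\log T}.
\end{equation}

\subsection{Counting Fully Observed Rounds}
Call arm $i$ \textbf{$\delta$-wide} in round $t$ if $w_i(t)\ge\delta$. This
forces $N_i(t)\le8\log t/\delta^2$. So, up to round $t$, the number of times an
arm is observed while $\delta$-wide is at most
\[
b_\delta(t)\triangleq1+8\log t/\delta^2 .
\]

\begin{lemma}[Optimal Arms Settle]\label{lem:settled}
Let $p,\delta>0$. Suppose that in every good round the shortlist either equals
$\pi^\star$ or contains a $\delta$-wide arm. Call a round \textbf{settled} if it
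is good and no arm of $\pi^\star$ is $\delta$-wide. Then the expected total
number of unsettled rounds is finite.
\end{lemma}
\begin{proof}
Call a round \emph{full} if all $K$ listed arms are observed. Suppose that
$i\in\pi^\star$ is $\delta$-wide in round $t$, so that $N_i(t)\le b_\delta(t)$.
Every good full round before $t$ observes either $i$ or another arm that is
$\delta$-wide at the time. Hence there are at most $Lb_\delta(t)$ such rounds.

Among the $n=\lfloor t/2\rfloor$ rounds just before $t$, then, either one is not
good or at most $Lb_\delta(t)$ are full. The first event has probability
$O(t^{-2})$ by \eqref{eq:good}. Given the past, each round is full with
probability at least $p$, and $Lb_\delta(t)\le pn/2$ for large $t$. For such $t$,
the Azuma--Hoeffding inequality bounds the probability of the second event by
$e^{-p^2n/8}$. Together with \eqref{eq:good}, this shows that round $t$ is
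unsettled with probability $O(t^{-2})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:score}}\label{app:score}
By Lemma~\ref{lem:score}, take $\pi^\star=(1,\dots,K)$. Apply \eqref{eq:tel} to
its suffix values $v_m=c_mr_m+g_mv_{m+1}$. They satisfy $v_1=R(\pi^\star)$ and,
since $r_i+g_i\le1$ for all $i$, also $0\le v_{m+1}\le c_m$. By \eqref{eq:affine},
\begin{equation}\label{eq:gap}
\Delta(\pi)=\sum_{m=1}^KP_m(\pi)\,(\kappa c_m-v_{m+1})(s_m-s_{\pi(m)})
\le\kappa(1-\tau)\sum_{m=1}^KP_m(\pi)\,(s_m-s_{\pi(m)})^+ .
\end{equation}

In a good round, the arms $1,\dots,m$ all have index at least $s_m$. So does the
arm $j=\pi_t(m)$, since it has the $m$-th largest index. Thus
\begin{equation}\label{eq:key}
s_m-s_j\le U^s_j(t)-s_j\le w_j(t).
\end{equation}
Let $\delta\triangleq\min_{i<L}(s_i-s_{i+1})$. If $\pi_t\ne\pi^\star$, the first
position $m$ where they differ holds an arm $j>m$, which is $\delta$-wide by
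\eqref{eq:key}. Lemma~\ref{lem:settled} applies, so the unsettled rounds cost
$O(1)$ in expectation.

Now consider a settled round. An arm $j\le K$ at position $m$ has
$s_m-s_j<\delta$ by \eqref{eq:key}, hence $s_m-s_j\le0$. An arm $a>K$ at position
$m$ has $\Delta^s_{a,K}\le s_m-s_a\le w_a(t)$. So \eqref{eq:gap} gives
\[
\Delta(\pi_t)\le\kappa(1-\tau)\sum_{a>K}
\E_t\big[O_t(a)\,w_a(t)\,\mathbf 1\{w_a(t)\ge\Delta^s_{a,K}\}\big].
\]
Fix $a$ and put $d=\Delta^s_{a,K}$. The quantity in brackets is nonzero in at
most $b_d(T)$ rounds $t\le T$. By \eqref{eq:sum}, its total is at most
$\sqrt{32\,b_d(T)\log T}\le16\log T/d+d$. Taking expectations and summing over
$a$ proves the theorem. \qed

\section{Proofs of Theorems~\ref{thm:dp} and~\ref{thm:LK}}\label{app:dp}
In a good round $\rho\ge r$ and $\gamma\ge g$. The true suffix values of
$\pi^\star$ lie in $[0,1]$, so backward induction and Lemma~\ref{lem:dp} give
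$R(\pi^\star)\le\hat V_{\pi^\star}(1)\le\hat V_{\pi_t}(1)$. Apply \eqref{eq:tel}
with $\pi=\pi_t$ and $v_m=\hat V_{\pi_t}(m)\in[0,1]$. For $j=\pi_t(m)$, the
$m$-th bracket is at most
\[
c_m(\rho_j-r_j)+(\gamma_j-g_j)v_{m+1}\le A\,w_j(t),
\]
where $A\triangleq1-\tau$ if $K=1$ and $A\triangleq2-\tau$ otherwise. In the
second case $\tau\le\frac12$, so in both cases $A^2\le\frac92(1-\tau)$. Every
good round therefore satisfies
\begin{equation}\label{eq:dpgap}
\Delta(\pi_t)\le A\sum_{i=1}^L\E_t[O_t(i)\,w_i(t)].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Let $B$ be the set of good rounds $t\le T$ with $\Delta(\pi_t)>0$. Whether
$t\in B$ is determined by $\pi_t$ and the past. Put
$Q\triangleq\E\sum_{t\in B}\Delta(\pi_t)$ and $n_i\triangleq\sum_{t\in B}O_t(i)$.
Then $\sum_in_i\le K|B|$ and $\E|B|\le Q/\Delta_{\min}$. By \eqref{eq:dpgap},
\eqref{eq:sum} and Cauchy--Schwarz,
\[
Q\le A\,\E\sum_{i=1}^L\sqrt{32\,n_i\log T}
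\le A\sqrt{32\,LK\,\E|B|\log T}
\le A\sqrt{\frac{32\,LK\,Q\log T}{\Delta_{\min}}} .
\]
Hence $Q\le32A^2LK\log T/\Delta_{\min}\le144(1-\tau)LK\log T/\Delta_{\min}$. By
\eqref{eq:good}, the rounds that are not good add at most $5L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LK}]
Let $\delta\triangleq\Delta_{\min}/(4K)$. Arms that are not $\delta$-wide
contribute at most $AK\delta\le\Delta_{\min}/2$ to the right side of
\eqref{eq:dpgap}. So a good round with $\pi_t\ne\pi^\star$ lists a $\delta$-wide
arm, and by Lemma~\ref{lem:settled} the unsettled rounds cost $O(1)$ in
expectation. In a settled round with $\pi_t\neq\pi^\star$, the arms of
$\pi^\star$ contribute at most $\Delta(\pi_t)/2$. There \eqref{eq:dpgap} holds
with $2A$ in place of $A$ and with the sum restricted to the $L-K$ arms outside
$\pi^\star$. The previous proof, with $B$ restricted to settled rounds, now
gives $Q\le128A^2(L-K)K\log T/\Delta_{\min}$, and $128A^2\le576(1-\tau)$.
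\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the following theorem of \citet{lai}. Suppose that a policy has regret
$o(T^\alpha)$, for every $\alpha>0$, on every two-armed Bernoulli bandit. Then
for means $0<s_2<s_1<1$ it satisfies
$\liminf_T\E[N_2(T)]/\log T\ge1/\mathrm{kl}(s_2,s_1)$, where $\mathrm{kl}$ is the
Bernoulli Kullback--Leibler divergence.

For $K=1$ the algorithm reads only the signals $Y_i$, so it is a policy for the
Bernoulli bandit with means $(s_1,s_2)$. It meets the hypothesis by
Theorem~\ref{thm:score} applied to noiseless instances. In our instance
$s_1=\frac12$, so
\[
\mathrm{kl}(s_2,s_1)\le\frac{(s_1-s_2)^2}{s_1(1-s_1)}=4(\Delta^s_{2,1})^2 .
\]
Each play of arm~2 costs $r_1-r_2=\kappa\Delta^s_{2,1}$, and the claim
follows. \qed

\end{document}
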